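# Sharp resolution and entropy bounds for the Helmholtz forward operator with applications to hyperneural operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate of the Helmholtz forward operator reads finitely many values of the wave speed, and a hypernetwork compresses them into finitely many parameters. We ask how these two numbers must grow with the frequency $\omega$. For Whittle–Matérn wave speeds of smoothness $\nu>1$ in dimension $d\in\{2,3\}$, we prove that a fixed small error requires exactly the order of $\omega^{d/(\nu+1/2)}$ point values. The contrast is of order one, and no nontrapping condition is imposed. Lipschitz estimates give only $\omega^{d/\nu}$, and only for nontrapping media. At $\nu=1$ our upper bound persists up to logarithms; in the plane it is $\omega^{4/3}$, far below one value per wavelength. We also show that the data generated by media of small slope in the Cameron–Martin ball have $\varepsilon$-entropy of exact order $(\omega/\varepsilon)^{d/(s+1/2)}$, where $s=\nu+d/2$. Up to a logarithm, this determines the latent dimension of a stable hyperneural operator.

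## 1. Introduction

Neural operators are defined on function spaces, but their implementations pass through finite bottlenecks. Lara Benitez, Furuya, Faucher, Kratsios, Tricoche and de Hoop [1] train networks for high-frequency waves on Whittle–Matérn wave speeds $c$ stored on a $64\times64$ grid. They approximate the source-to-receiver map by a *hyperneural operator*
$$
c\longmapsto \mathcal{NN}(\Theta(c)),
$$
in which one network produces a finite vector $\Theta(c)$ of weights for another. Their out-of-distribution bound involves the Lipschitz constant of the true operator and the metric entropy of the Cameron–Martin ball.

The size of the grid and the length of $\Theta(c)$ are design choices in [1]. We ask what they *have to be* at frequency $\omega$, whatever the architecture and however much training data is available.

Lipschitz stability suggests an answer. In a nontrapping medium, a perturbation $h$ changes the solution by $O(\omega\|h\|_\infty)$, and this is sharp in the worst case [2, 3]. A field of smoothness $\nu$ would then have to be resolved down to the scale $r$ at which $\omega r^\nu\approx1$. In a trapping medium even this argument fails, because the solution operator can be exponentially large [3, 4].

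A heuristic from atmospheric optics suggests something better. A cell of size $r$ shifts the phase of a ray by about $\omega r^{\nu+1}$. A ray crosses $1/r$ cells with unrelated signs, so its phase has variance $\omega^2r^{2\nu+1}$. For $\nu=1/3$ this gives Fried's coherence length $\omega^{-6/5}$ [5]. The heuristic ignores bending, caustics and trapping. We prove that its exponent is nevertheless correct for the full Helmholtz equation when $\nu>1$.

### Contributions

(a) We find the exact order in $\omega$ of the number of values of a Whittle–Matérn wave speed needed to predict its scattering data (Theorem 3.1). A uniform grid attains it, and adaptive sensors cannot improve it. The media are constrained only by their range.

(b) For media of small slope, we determine the optimal risk up to constants, jointly in the frequency and the number of sensors. The slope bound is independent of $\omega$, so phase shifts of order $\omega$ are allowed.

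(c) We find the order of the metric entropy of the range of the nonlinear forward operator (Theorem 4.1). This gives nearly matching bounds on the latent dimension of a hyperneural operator (Corollary 4.2).

## 2. Time-harmonic waves, forward operator and random wave speeds

Let $d\in\{2,3\}$. We write $B_r(x)$ for balls, $B_r=B_r(0)$, and $\mathbb S$ for the unit sphere. Unmarked norms are $L^2$ or Hilbert norms, and $\|\cdot\|_B$ is the norm of $L^2(B)$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on the fixed data introduced below. The frequency $\omega$ is always assumed large.

### 2.1. Forward operator

Fix $0<c_-<1<c_+$. Let $\chi=\chi_0^2$, where the smooth function $\chi_0:\mathbb R^d\to[0,1]$ equals $1$ on $B_{1/2}$ and is positive exactly on $B_1$. A real function $g\in C(\overline{B_1})$ defines a medium by
$$
c=1+\chi g,\qquad n=c^{-2}.
$$
The admissible set is $\mathcal A=\{g:\ c_-\le c\le c_+\}$.

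For $\theta\in\mathbb S$, let $u_\theta$ solve $(\Delta+\omega^2n)u_\theta=0$ with $u_\theta-\mathrm e^{i\omega\theta\cdot x}$ outgoing. The *forward operator* takes values in $\mathcal Y=L^2(\mathbb S\times\mathbb S)$:
$$
\mathcal F(g)(\theta',\theta)=\omega^{\frac{d+1}2}\int (n-1)\,u_\theta\,\mathrm e^{i\omega\theta'\cdot x}\,dx .
$$
Up to a dimensional constant, this is the far field recorded in direction $-\theta'$. It is the full-aperture, free-space version of the response matrix in [1].

We also use absorbing media $g-z$, where $g\in\mathcal A$, $\operatorname{Im}z\ge0$, and $|z|\le z_0$ for a small fixed $z_0$. They satisfy $|n|\lesssim1$, $\operatorname{Re}n\gtrsim1$ and $\operatorname{Im}n\asymp\chi\operatorname{Im}z$.

For a given medium, let $Rf$ be the outgoing solution of $(\Delta+\omega^2n)v=-f$. Define
$$
Qf(\theta')=\omega^{\frac{d-1}2}\int f\,u_{\theta'}\,dx,\qquad 
\mathcal T=\int_{\mathbb S}\|\chi_0u_\theta\|^2\,d\theta .
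$$
Thus $Q$ records the wave radiated by $f$, and $\mathcal T$ measures the mean time that waves spend in the medium. With $\dot n=-2c^{-3}\chi$, differentiation of the equation gives
$$
Du_\theta[h]=\omega^2R(\dot nhu_\theta),\qquad D\mathcal F[h](\cdot,\theta)=\omega\,Q(\dot nhu_\theta).\tag{2.1}
$$
Appendix A lists the standard facts that we use.

### 2.2. Whittle–Matérn wave speeds

Let $Z$ be the restriction to $\overline{B_1}$ of a centered stationary Gaussian field with spectral density $\asymp(1+|k|^2)^{-s}$, where $s=\nu+d/2$. This includes the anisotropic fields of [1]. Its Cameron–Martin space $\mathcal H$ is $H^s(B_1)$, with an equivalent norm.

Put $\|g\|_{\rm Lip}=\|g\|_\infty+\operatorname{Lip}(g)$. To measure slopes only down to the wavelength, define
$$
[g]_\omega=\sup_{x,x'}\frac{|g(x)-g(x')|}{|x-x'|+1/\omega},\qquad 
\|g\|_\omega=\|g\|_\infty+[g]_\omega,\qquad \Lambda(g)=1+[g]_\omega .
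$$
Then $\|g\|_\omega\le\|g\|_{\rm Lip}$. On $\mathcal A$ we have $\|g\|_\omega\lesssim\Lambda(g)$, because $|g(0)|\lesssim1$.

If $\nu>1$, then $Z\in C^1$ almost surely. If $\nu=1$, its increments over a small distance $\rho$ have variance $O(\rho^2\log(1/\rho))$. The theorems of Fernique and Dudley therefore give, for each fixed $q\ge1$,
$$
\mathbb E\Lambda(Z)^q\lesssim1\quad(\nu>1),\qquad 
\mathbb E\Lambda(Z)^q\lesssim(\log\omega)^q\quad(\nu=1).\tag{2.2}
$$

## 3. Input resolution under Gaussian sampling

### 3.1. Risk bounds

Let $\mu$ be the law of $Z$ conditioned on $\mathcal A$. For $\nu>1$, let $\mu_\delta$ be its law conditioned on $\|Z\|_{\rm Lip}\le\delta$. Both events have positive probability, and the second is contained in the first for small $\delta$. For either law $\pi$, define
$$
\mathcal R_m(\pi)=\inf\ \mathbb E_{g\sim\pi}\big\|\mathcal F(g)-\mathcal D\big(g(x_1),\dots,g(x_m)\big)\big\|^2 .
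$$
The infimum is over all measurable decoders $\mathcal D$ and all rules that choose each $x_i\in B_1$ from the earlier readings. Reading $g$ in $B_1$ is equivalent to reading $c$.

**Theorem 3.1 (Input resolution).** *There are $\delta,\beta_0>0$ such that the following holds for $1\le m\le\beta_0\omega^d$, with*
$$
\kappa=\omega^2\,m^{-(2\nu+1)/d}.
$$

*(i) If $\nu>1$, then $\min\{1,\kappa\}\lesssim\mathcal R_m(\mu)\lesssim\min\{1,\sqrt\kappa\}$.*

*(ii) If $\nu>1$, then $\mathcal R_m(\mu_\delta)\asymp\min\{1,\kappa\}$.*

*(iii) If $\nu=1$, then $\mathcal R_m(\mu)\lesssim(\log\omega)^{d+2}\min\{1,\sqrt\kappa\}$.*

*All upper bounds are achieved with a uniform grid.*

For $\nu>1$ the proof also gives $\mathbb E\|\mathcal F\|^2\asymp1$, so these are relative errors. Part (i) shows that the risk tends to zero if and only if $m/\omega^{d/(\nu+1/2)}\to\infty$.

*Table 1. Number of input values for a fixed small error.*

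| | Lipschitz estimate, up to logarithms (nontrapping media) | Theorem 3.1 (trapping allowed) |
|---|---|---|
| $\nu>1$ | $\omega^{d/\nu}$ | $\omega^{d/(\nu+1/2)}$, sharp |
| $d=2$, $\nu=3.5$ (test fields in [1]) | $\omega^{4/7}$ | $\omega^{1/2}$, sharp |
| $d=2$, $\nu=1$ (training fields in [1]) | $\omega^{2}$ | at most $\omega^{4/3}$, up to logarithms |

### 3.2. Related works

Frequency-explicit bounds in random media were obtained in [6] under nontrapping conditions. Bounds that allow trapping, for most frequencies and a fixed medium, appear in [7]. Approximation rates for holomorphic operators under Gaussian measures, such as [8], treat a fixed operator, whereas ours changes with $\omega$. We know of no earlier matching bounds for $\mathcal R_m$.

Several ingredients have precedents. Lemma 3.2 is a version of the Agmon–Hörmander and Perthame–Vega estimates [9, 10]. Square-root cancellation in random potentials is central to [11], and the Gaussian Poincaré inequality is combined with resolvent bounds in [12]. Lemma 3.3 uses Wegner's spectral averaging [13] and the mean value property of scattering matrices [14]. Its bound on $\mathcal T$ is related to the invariance of the mean dwell time discussed in [15].

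### 3.3. Derivation of Theorem 3.1

The proof rests on four lemmas, which are proved in Appendix B. The first shows that a source of radius $r$ radiates with a gain of $\sqrt r$.

**Lemma 3.2 (Local resolvent bounds).** *Consider a medium $g-z$ with $|z|\le2/\omega$, and put $\lambda=\|g\|_\omega+\omega|z|$. Then*
$$
\|u_\theta\|_{B_2}^2+\omega^{-2}\|\nabla u_\theta\|_{B_2}^2\lesssim1+\lambda^2\|\chi_0u_\theta\|^2,\qquad 
\|\mathcal F\|^2\lesssim1+\lambda^2\mathcal T.\tag{3.1}
$$
*Let $f$ be supported in a ball of radius $r\ge1/\omega$.*

*(i) If $\operatorname{Im}z>0$, then $\|Qf\|^2\lesssim Mr\|f\|^2$, where $M=(1+\lambda)^2/(\omega\operatorname{Im}z)$.*

*(ii) There is $\delta_0>0$ with the following property. If $z=0$ and $\|g\|_\omega\le\delta_0$, then the right sides of (3.1) are $\lesssim1$, the bound in (i) holds with $M=1$, and*
$$
\omega\|Rf\|_{B'}\lesssim\sqrt{rr'}\,\|f\|
$$
*for every ball $B'$ of radius $r'\ge1/\omega$.*

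For real functions $h_j$ supported in balls of radii $r_j\ge1/\omega$, define their *phase variance*
$$
V(h)=\omega^2\sup_x\sum_jr_jh_j(x)^2 .
$$
In either case of Lemma 3.2, formula (2.1) gives
$$
\sum_j\|D\mathcal F[h_j]\|^2\lesssim M\,V(h)\,\mathcal T.\tag{3.2}
$$

The next lemma deals with trapping. On average, a small artificial absorption hardly changes the data.

**Lemma 3.3 (Artificial absorption).** *Let $\nu\ge1$ and $0<\eta\le1$. There is a deterministic $z$ with $\operatorname{Im}z=\eta/\omega$ and $|z|\le2/\omega$ such that*
$$
\mathbb E_\mu\|\mathcal F(g)-\mathcal F(g-z)\|^2\lesssim\eta\,\mathbb E\Lambda(Z)^d,\qquad
\mathbb E_\mu\big[\Lambda(g)^2\,\mathcal T(g-z)\big]\lesssim\mathbb E\Lambda(Z)^{d+2}.
$$

The lower bounds use bumps. Fix $b\in C_c^\infty(B_1)$ with $0\le b\le1$ and $b=1$ on $B_{1/2}$. For $0<r\le1/8$, choose $N\asymp r^{-d}$ disjoint balls $B_{4r}(y_j)\subset B_{1/2}$, and put $b_j=b((\cdot-y_j)/r)$.

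**Lemma 3.4 (Radiation from disjoint cells).** *There are $\delta\in(0,\delta_0]$ and $A\ge1$ such that, whenever $\|g\|_\omega\le\delta$, $r\ge A/\omega$, and $I\subset\{1,\dots,N\}$ has at least $N/2$ elements,*
$$
\sum_{j\in I}\|D\mathcal F(g)[b_j]\|^2\gtrsim\omega^2r .
$$

We fix this $\delta$ from now on. The last lemma linearizes $\mathcal F$ when $V(h)$ is small, even if the perturbation is much larger than $1/\omega$.

**Lemma 3.5 (Born approximation in probability).** *Fix $p\in(0,1)$ and let $\|g\|_\omega\le\delta/2$. Let $H=\sum_j\xi_jh_j$ be a finite sum with independent standard Gaussian coefficients. Suppose that $V=V(h)\le1$ and $\mathbb E\|H\|_\omega\le p\delta/8$. Then, with probability at least $1-p$, we have $\|g+H\|_\omega\le\delta$ and*
$$
\|\mathcal F(g+H)-\mathcal F(g)\|\le C_p\sqrt V,\qquad 
\|\mathcal F(g+H)-\mathcal F(g)-D\mathcal F(g)[H]\|\le C_pV .
$$

We apply these lemmas to two families.

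**Bumps.** For $H_\xi=a\sum_j\xi_jb_j$, the phase variance is $V=\omega^2a^2r$. Disjointness of the supports, with interpolation between integer Sobolev orders, gives
$$
\|H_\xi\|_{\mathcal H}\lesssim ar^{-\nu}|\xi|,\qquad 
\mathbb E\|H_\xi\|_{\rm Lip}\lesssim ar^{-1}\sqrt{\log(1/r)},\tag{3.3}
$$
where the expectation is over a standard Gaussian $\xi$.

**Wavelets.** Let $(\psi_\alpha)$ be a compactly supported orthonormal wavelet basis with more than $s+1$ derivatives and levels $|\alpha|\ge0$. Keep the elements that meet $B_1$; there are $O(2^{ld})$ at level $l$. Extend functions from $B_1$ by a fixed operator that is bounded on $L^2$ and $H^s$. The coefficients $g_\alpha$ then satisfy
$$
\sum_\alpha g_\alpha^2\lesssim\|g\|^2,\qquad \sum_\alpha2^{2s|\alpha|}g_\alpha^2\lesssim\|g\|_{\mathcal H}^2,\tag{3.4}
$$
and the expansion converges uniformly for $g\in\mathcal H$.

For $1\le2^L\le\omega$, put $h^L_\alpha=2^{-s\max(|\alpha|,L)}\psi_\alpha$, with radii $\asymp\max(2^{-|\alpha|},1/\omega)$. Bounded overlap at each level gives
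$$
V(h^L)\lesssim\omega^2\Big(\sum_{l\le L}2^{-2sL}2^{l(d-1)}+\sum_{l>L}2^{-2\nu l}2^{-L}\Big)\lesssim\omega^22^{-L(2\nu+1)}.\tag{3.5}
$$

*Proof of the upper bounds in Theorem 3.1.* Choose $L$ with $2^L\le m^{1/d}<2^{L+1}$. Read $g$ on a grid of step $\asymp2^{-L}$ with at most $m$ points in $B_1$. Let $(e_i)$ be an orthonormal basis of the subspace $\mathcal H_0\subset\mathcal H$ of functions that vanish on the grid.

By the sampling inequality (A.3) and (3.4), the map $g\mapsto(2^{s\max(|\alpha|,L)}g_\alpha)_\alpha$ is bounded from $\mathcal H_0$ to $\ell^2$, uniformly in $L$. Composition with a bounded map preserves Hilbert–Schmidt bounds. Hence (3.2) and (3.5) give
$$
\sum_i\|D\mathcal F[e_i]\|^2\lesssim\sum_\alpha\|D\mathcal F[h_\alpha^L]\|^2\lesssim M\kappa\mathcal T\tag{3.6}
$$
for the media in either case of Lemma 3.2.

Under $\mu_\delta$ we have $M=1$, $\mathcal T\lesssim1$ and $\|\mathcal F\|\lesssim1$. The conditional Poincaré inequality (A.4) bounds the risk of the conditional mean by $C\kappa$. The zero decoder has risk $O(1)$. This proves the upper bound in (ii).

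Under $\mu$, take $z$ from Lemma 3.3, so that $M\lesssim\Lambda^2/\eta$. By (3.1) and that lemma,
$$
\mathbb E_\mu\|\mathcal F(g-z)\|^2\lesssim\mathbb E\Lambda(Z)^{d+2}.
$$
With $\eta=1$, this bounds the risk of the zero decoder by $C\,\mathbb E\Lambda(Z)^{d+2}$.

If $\kappa\le1$, use instead the conditional mean of $\mathcal F(g-z)$ given the readings. Lemma 3.3, (A.4) and (3.6) yield
$$
\mathcal R_m(\mu)\lesssim\Big(\eta+\frac\kappa\eta\Big)\,\mathbb E\Lambda(Z)^{d+2}.
$$
Choose $\eta=\sqrt\kappa$ and apply (2.2). ∎

*Proof of the lower bounds in Theorem 3.1.* Choose $r\asymp m^{-1/d}$ so that $N\ge2m$. If $\beta_0$ is small, then $r\ge A/\omega$. For a small constant $\gamma$, put
$$
a=\gamma\min\{r^\nu,\ \omega^{-1}r^{-1/2}\}.
$$
Then $V\le\gamma^2$ and $V\asymp\gamma^2\min\{1,\kappa\}$. Since $\nu>1$, (3.3) gives $\mathbb E\|H_\xi\|_{\rm Lip}\lesssim\gamma$.

For small $\gamma$, (3.3) also shows that $\xi\mapsto H_\xi$ is a contraction into $\mathcal H$. The covariance of $H_\xi$ is therefore dominated by that of $Z$. We may write $Z=Z'+H_\xi$, with $Z'$ centered Gaussian and independent of $\xi$. Anderson's inequality gives
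$$
\mathbb P(\|Z'\|_{\rm Lip}\le\delta/2)\ge\mathbb P(\|Z\|_{\rm Lip}\le\delta/2)\gtrsim1 .
$$
Condition on a value $Z'=g'$ in this event.

Each reading involves at most one coordinate of $\xi$. Reveal that coordinate in full. Given everything revealed, the prediction $\widehat F$ is fixed, and at least $N/2$ coordinates remain independent standard Gaussians. By Lemma 3.4, the conditional law of $D\mathcal F(g')[H_\xi]$ is Gaussian with total variance $\gtrsim V$. Hence (A.5) gives
$$
\|\mathcal F(g')+D\mathcal F(g')[H_\xi]-\widehat F\|\gtrsim\sqrt V
$$
with probability at least $1/12$.

Apply Lemma 3.5 with $p=1/48$. For small $\gamma$, we also have $\|H_\xi\|_{\rm Lip}\le\delta/2$ outside an event of probability $1/48$. Thus, with conditional probability at least $1/24$, both $\|Z\|_{\rm Lip}\le\delta$ and
$$
\|\mathcal F(Z)-\widehat F\|\ge C^{-1}\sqrt V-CV .
$$
The right side is $\gtrsim\sqrt V$ once $\gamma$ is small enough. This event lies in the conditioning sets of both $\mu$ and $\mu_\delta$, so both lower bounds follow. ∎

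## 4. Latent dimension of hyperneural operators

### 4.1. Entropy bounds

The encoder of a hypernetwork may use the whole wave speed in a nonlinear way. Its limitations are measured by the metric entropy of the data. Let
$$
\mathcal K=\{g:\ \|g\|_{\mathcal H}\le1,\ \|g\|_{\rm Lip}\le\delta/4\},
$$
and let $\mathcal N_\omega(\varepsilon)$ be the least number of $\varepsilon$-balls in $\mathcal Y$ that cover $\mathcal F(\mathcal K)$.

**Theorem 4.1 (Entropy of the forward operator).** *Let $\nu>1/2$ and $s=\nu+d/2$. There is $\varepsilon_0>0$ such that, for $\omega^{1/2-s}\le\varepsilon\le\varepsilon_0$,*
$$
\log\mathcal N_\omega(\varepsilon)\asymp(\omega/\varepsilon)^{d/(s+1/2)} .
$$

The lower endpoint for $\varepsilon$ corresponds to resolving the medium at the wavelength. Combining the Lipschitz constant with the entropy of the Cameron–Martin ball gives only $(\omega/\varepsilon)^{d/s}$. For $d=2$, $\nu=1$ and fixed $\varepsilon$, the true order is $\omega^{4/5}$, while the response matrix has about $\omega^2$ entries.

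**Corollary 4.2 (Latent dimension).** *In the same range, let $\Theta:\mathcal K\to[-1,1]^k$ be arbitrary, and let $\mathcal{NN}:[-1,1]^k\to\mathcal Y$ be $\Gamma$-Lipschitz for the maximum norm. If $\mathcal{NN}\circ\Theta$ approximates $\mathcal F$ within $\varepsilon/2$ on $\mathcal K$, then*
$$
k\log(1+2\Gamma/\varepsilon)\gtrsim(\omega/\varepsilon)^{d/(s+1/2)} .
$$
*Conversely, some such pair of maps attains error $\varepsilon$ with $k\lesssim(\omega/\varepsilon)^{d/(s+1/2)}$ and $\Gamma\lesssim1$.*

*Proof.* The cube is covered by $(1+2\Gamma/\varepsilon)^k$ balls of radius $\varepsilon/(2\Gamma)$. This gives the first claim.

For the converse, label an $\varepsilon$-net of $\mathcal F(\mathcal K)$ by sign vectors, as $(F_\sigma)_{\sigma\in\{\pm1\}^k}$, with repetitions allowed. Let $\Theta$ return the label of a nearest element, and set
$$
\mathcal{NN}(t)=\big(\min_i|t_i|\big)F_{\operatorname{sign}t}.
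$$
This map is continuous, and it is Lipschitz on each orthant with constant $\max_\sigma\|F_\sigma\|\lesssim1$. ∎

### 4.2. Related works

The closest result is that of Kow, Salo and Zou [16]. They estimate the singular values of the scattering matrix *linearized at the homogeneous medium* and identify $H^{-1/2}$ as its natural norm. Theorem 4.1 shows that this half derivative governs the nonlinear map too. Our lower bound uses their description of the linearization.

Entropy bounds for nonlinear data maps underlie the instability results [17, 18], which concern logarithmic instability at very small errors. Entropy lower bounds in operator learning, such as [19], concern classes of operators rather than one given PDE. Our use of Gaussian noise to bound a covering number is in the spirit of Kuelbs and Li [20].

### 4.3. Derivation of Theorem 4.1

The idea behind the upper bound is to add noise that erases most of the information about the medium but leaves its data almost unchanged.

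*Proof of the upper bound.* Choose $L$ with $2^L\le(\omega/\varepsilon)^{1/(s+1/2)}<2^{L+1}$, so that $2^L\le\omega$. Let $g_1,\dots,g_{N_0}\in\mathcal K$ have images at mutual distances greater than $\varepsilon$. It suffices to prove $\log N_0\lesssim2^{Ld}$.

Truncate their wavelet expansions at a common level $L'\ge L$. By uniform convergence, we can choose $L'$ so that the truncations satisfy
$$
\|g_i'\|_\omega\le\delta/2,\qquad \|\mathcal F(g_i')-\mathcal F(g_i)\|\le\varepsilon/4 .
$$
For a small constant $\gamma$, define
$$
\tau_l=\gamma2^{-Ld/2}2^{-sl},\qquad \sigma_l=\tau_{\max(l,L)},\qquad 
H=\sum_{|\alpha|\le L'}\sigma_{|\alpha|}\xi_\alpha\psi_\alpha .
$$
By (3.5), its phase variance satisfies $V\lesssim\gamma^2\omega^22^{-L(2s+1)}\lesssim\gamma^2\varepsilon^2$.

Taking the maximum of the Gaussian coefficients at each level gives
$$
\mathbb E\|H\|_\omega\lesssim2^{-Ld/2}\sum_{l\ge0}2^{-\nu l}\sqrt{l+1}\,\min(2^l,\omega)
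\lesssim\omega^{(1-\nu)_+-\frac d{2s+1}}(\log\omega)^{3/2}.
$$
The exponent is negative. Indeed, $(1-\nu)(2\nu+d+1)$ is decreasing in $\nu$ and equals $(d+2)/2\le d$ at $\nu=1/2$.

Lemma 3.5 therefore applies with $p=1/2$. For small $\gamma$, it shows that $\mathcal F(g_i'+H)$ lies within $\varepsilon/2$ of $\mathcal F(g_i)$ with probability at least $1/2$. On that event, the index $i$ can be recovered from the noisy coefficients $(g_{i,\alpha}+\sigma_{|\alpha|}\xi_\alpha)_\alpha$.

Let $P_i$ be their law, and let $P_0=\bigotimes_\alpha N(0,\tau_{|\alpha|}^2)$. Fano's inequality and (3.4) give
$$
\begin{aligned}
\tfrac12\log N_0-\log2\le\max_i\operatorname{KL}(P_i\,\|\,P_0)
&\le\max_i\sum_{|\alpha|\le L'}\Big(\log\frac{\tau_{|\alpha|}}{\sigma_{|\alpha|}}+\frac{g_{i,\alpha}^2}{2\tau_{|\alpha|}^2}\Big)\\
&\lesssim\sum_{l\le L}2^{ld}(L-l)+\gamma^{-2}2^{Ld}.
\end{aligned}
$$
The last expression is $O(2^{Ld})$. ∎

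*Proof of the lower bound.* Use the bumps with $a=\gamma r^s$, where $\gamma\le1$ is a small constant. Choose $r$ so that $\sqrt V=C_1\varepsilon$, with $C_1$ large and $\varepsilon_0\le1/C_1$. Then $N\asymp(\omega/\varepsilon)^{d/(s+1/2)}$ and $\omega r\ge C_1^{1/(s+1/2)}$. Also, $r\to0$ as $\omega\to\infty$, uniformly in $\varepsilon$.

By (3.3) and Lemma 3.5, there is a set $G\subset\mathbb R^N$ of Gaussian measure at least $1/2$ on which
$$
H_\xi\in\mathcal K,\qquad \|\mathcal F(H_\xi)-D\mathcal F(0)[H_\xi]\|\lesssim V .
$$

By (2.1), $D\mathcal F(0)[H_\xi]=-2\omega^{(d+1)/2}\widehat H_\xi(-\omega(\theta+\theta'))$. The pushforward of $d\theta\,d\theta'$ under $(\theta,\theta')\mapsto q=\theta+\theta'$ has density proportional to $|q|^{-1}(4-|q|^2)^{(d-3)/2}$. Hence
$$
\|D\mathcal F(0)[H_\xi]\|^2\gtrsim\omega^2\int_{|k|\le\omega}\frac{|\widehat H_\xi(k)|^2}{|k|}\,dk .
$$
We have $\|\nabla H_\xi\|=C_br^{-1}\|H_\xi\|$ for a constant $C_b$. So three quarters of the mass of $|\widehat H_\xi|^2$ lies in $|k|\le2C_b/r$, and this radius is at most $\omega$ if $C_1$ is large. Consequently, for every $\xi$,
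$$
\|D\mathcal F(0)[H_\xi]\|^2\gtrsim\omega^2r\|H_\xi\|^2\gtrsim V|\xi|^2/N .
$$

If $\xi,\xi'\in G$ have their data in one $\varepsilon$-ball, it follows that
$$
|\xi-\xi'|/\sqrt N\lesssim(\varepsilon+V)/\sqrt V=C_1^{-1}+C_1\varepsilon .
$$
Choose $C_1$ large and then $\varepsilon_0$ small, so that $|\xi-\xi'|\le\sqrt N/10$. A ball of this radius has Gaussian measure at most $(\mathrm e/100)^{N/2}$. Therefore $\mathcal N_\omega(\varepsilon)\ge\frac12(100/\mathrm e)^{N/2}$. ∎

## 5. Summary and discussion

Both bottlenecks of a Helmholtz surrogate behave as though the wave speed had half a derivative more than it does. For the input grid, this remains true when trapping is allowed.

The lower bounds apply to every architecture with the stated input or latent dimension. The upper bounds concern optimal decoders, and do not assert that a particular network can be trained to attain them.

Some cases remain open. At $\nu=1$ we prove only the upper bound on input resolution, and Theorem 3.1 does not cover $\nu<1$. With trapping we identify the threshold $\kappa\asymp1$, but leave a gap between $\kappa$ and $\sqrt\kappa$ below it. Theorem 4.1 is a worst-case statement, and we do not prove its analogue for arbitrary encoders of Gaussian samples. Finally, the free surface and one-sided acquisition used in [1] would need a separate analysis.

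# Appendix

## A. Preliminaries

**Scattering** [21]. For bounded $n$ with $\operatorname{Im}n\ge0$ and $n-1$ compactly supported, the outgoing problem is uniquely solvable in $H^2_{\rm loc}$. Its solution depends holomorphically on $n$ near every such coefficient. The function $v=Rf$ has a differentiable expansion
$$
v(\rho\theta)=\mathrm e^{i\omega\rho}\rho^{-\frac{d-1}2}\big(v_\infty(\theta)+O(1/\rho)\big).
$$
Reciprocity gives $v_\infty(-\theta)=\gamma_d\,\omega^{-1}Qf(\theta)$, with a constant $\gamma_d\ne0$. Green's formula gives
$$
\omega\operatorname{Im}\int v\bar f=|\gamma_d|^2\|Qf\|^2+\omega^3\int\operatorname{Im}n\,|v|^2 .\tag{A.1}
$$

Regard $\mathcal F$ as an integral operator on $L^2(\mathbb S)$. The scattering matrix is $S=S_0+\gamma_d'\,\omega^{(d-1)/2}\mathcal F$, where $S_0q(\theta)=q(-\theta)$ and $\gamma_d'\ne0$ is a constant. It satisfies the flux identity
$$
\|q\|^2-\|Sq\|^2=(2\pi)^{1-d}\omega^d\int\operatorname{Im}n\,\Big|\int_{\mathbb S}q(\theta)u_\theta\,d\theta\Big|^2dx .\tag{A.2}
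$$

**Sampling inequality** [22]. Suppose $\lfloor s\rfloor>d/2$, which holds for $\nu\ge1$. If $g\in H^s(B_1)$ vanishes at the points in $B_1$ of a grid of step $\rho$, then
$$
\|g\|\lesssim\rho^s\|g\|_{\mathcal H}.\tag{A.3}
$$

**Conditional Poincaré inequality.** Let $\pi$ be the law of $Z$ conditioned on a closed convex set of positive probability. Let $G\in L^2(\pi;\mathcal Y)$ be $C^1$ near that set. With $(e_i)$ as in Section 3.3,
$$
\mathbb E_\pi\big\|G-\mathbb E_\pi[G\mid\text{readings}]\big\|^2\le\mathbb E_\pi\sum_i\|DG[e_i]\|^2.\tag{A.4}
$$
To see this, write $Z=Z_0+\sum_i\xi_ie_i$, where $Z_0$ is the Gaussian conditional mean given the readings. Under $\pi$, given $Z_0$ and $(\xi_i)_{i>k}$, the first $k$ coordinates are a standard Gaussian vector restricted to a convex set. Such a law has Poincaré constant at most one [23]. Let $k\to\infty$, using reverse martingale convergence and the zero–one law. The latter still applies because $\pi$ is absolutely continuous with respect to the law of $Z$.

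**Gaussian anticoncentration.** Let $X$ be a centered Gaussian vector in a Hilbert space. Then $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Anderson's inequality [24] and the Paley–Zygmund inequality give, for every fixed $y$,
$$
\mathbb P\big(\|X-y\|^2\ge\tfrac12\mathbb E\|X\|^2\big)\ge\tfrac1{12}.\tag{A.5}
$$

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.2

For compactly supported $f$, write $v=Rf$, $e=(|\nabla v|^2+\omega^2|v|^2)^{1/2}$ and $J=\int|f|e$. By (A.1),
$$
\|Qf\|^2+\omega^3\operatorname{Im}z\,\|\chi_0v\|^2\lesssim J.\tag{B.1}
$$

**Splitting the coefficient.** The function $g_1(x)=\inf_{x'}\{g(x')+[g]_\omega|x-x'|\}$ is $[g]_\omega$-Lipschitz, and $|g-g_1|\le[g]_\omega/\omega$. Clip $1+\chi g_1$ to $[c_-,c_+]$, and let $n_1$ be the inverse square of the result. Since $|\nabla\chi|\lesssim\chi_0$, we obtain
$$
n=n_1+n_2,\qquad n_1\text{ real},\qquad |\nabla n_1|+\omega|n_2|\lesssim\lambda\chi_0 .
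$$

**The multiplier identity.** Let $\phi$ be smooth, convex and radial about $x_0$, with slope tending to $1$ and $|\Delta\phi|\lesssim\omega$. Multiply the equation by $\nabla\phi\cdot\nabla\bar v+\frac12\Delta\phi\,\bar v$, integrate over large balls, and take real parts. For the two weights used below, the far-field expansion shows that the boundary terms tend to $\omega^2\|v_\infty\|^2$. Thus
$$
\begin{aligned}
\int\nabla^2\phi(\nabla v,\nabla\bar v)={}&\omega^2\|v_\infty\|^2+\tfrac14\int\Delta^2\phi\,|v|^2-\tfrac{\omega^2}2\int\nabla n_1\cdot\nabla\phi\,|v|^2\\
&+\operatorname{Re}\int(f+\omega^2n_2v)\big(\nabla\phi\cdot\nabla\bar v+\tfrac12\Delta\phi\,\bar v\big).
\end{aligned}
$$
In particular,
$$
\int\nabla^2\phi(\nabla v,\nabla\bar v)\lesssim\|Qf\|^2+\int|\Delta^2\phi||v|^2+\lambda\omega\int\chi_0|v|e+\int_{\operatorname{supp}\phi}|f|e.\tag{B.2}
$$
Multiplying the equation instead by $w\bar v$, for a smooth decaying weight $w\ge0$, and using $\operatorname{Re}n\gtrsim1$, gives
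$$
\int we^2\lesssim\int w|\nabla v|^2+\int|\Delta w||v|^2+\int w|f||v|.\tag{B.3}
$$

**The weighted estimate.** Take $\phi=(r^2+|x-x_0|^2)^{1/2}$ and $w=w_{r,x_0}=r^2\phi^{-3}$. Then
$$
\nabla^2\phi\ge w\,\mathrm{Id},\qquad w\le1/r,\qquad |\Delta^2\phi|+|\Delta w|\lesssim r^{-2}w .
$$
Combine (B.1)–(B.3). For $\omega r$ above a fixed constant, the term $r^{-2}\int w|v|^2$ can be absorbed on the left. This leaves
$$
\int w_{r,x_0}e^2\lesssim J+\lambda\omega\|\chi_0v\|\,\|e\|_{B_1}.
$$
Use this first with $r=1$ and $x_0=0$ to bound $\|e\|_{B_1}$, and substitute back. We obtain
$$
\int w_{r,x_0}e^2\lesssim J+\lambda^2\omega^2\|\chi_0v\|^2.\tag{B.4}
$$
Since $w_{r,x_0}\le t\,w_{tr,x_0}$ for $t\ge1$, this holds for all $r\ge1/\omega$ and all $x_0$.

**Proof of (3.1).** Let $\beta\in C_c^\infty(B_2)$ equal $1$ on $B_1$. Then
$$
u_\theta=(1-\beta)\mathrm e^{i\omega\theta\cdot x}+Rf_\theta,\qquad f_\theta=(\Delta+\omega^2)\big((1-\beta)\mathrm e^{i\omega\theta\cdot x}\big).
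$$
The source $f_\theta$ is supported in $B_2$, with $\|f_\theta\|\lesssim\omega$, so $J\lesssim\omega\|e\|_{B_2}$. Estimate (B.4) with $r=1$ and $x_0=0$ gives the first bound. The second follows from $\mathcal F(\cdot,\theta)=\omega^{-1}Qf_\theta$ and (B.1).

**Proof of (i) and (ii).** In case (i), (B.1) bounds the last term of (B.4) by $CMJ$. In case (ii), that term can be absorbed in the instance $r=1$, $x_0=0$, so it is $O(J)$. The same absorption works in (3.1).

In both cases, $\int w_{r',x'}e^2\lesssim MJ$ for all $r'\ge1/\omega$ and $x'$. If $f$ is supported in $B_r(x_0)$, then
$$
J\le\|f\|\,\|e\|_{B_r(x_0)}\lesssim\|f\|\sqrt{rMJ}.
$$
So $J\lesssim Mr\|f\|^2$, and (B.1) gives the bound on $Qf$. In case (ii) we also get
$$
\int w_{r',x'}e^2\lesssim r\|f\|^2,\tag{B.5}
$$
which contains the bound on $Rf$. ∎

### B.2. Proof of Lemma 3.3

Let $\mathfrak m$ be harmonic measure, seen from $t_0+i\rho$, for the upper half-disc with center $t_0$ and radius $2\rho$. By scaling,
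$$
d\mathfrak m\gtrsim\rho^{-1}dt\quad\text{on }[t_0-\rho,t_0+\rho].\tag{B.6}
$$

Fix a real function $g$ for which the interval $I=\{t:\ g-t\in\mathcal A\}$ is nonempty. Its length is at most $c_+-c_-$. Put $y=\eta/\omega$, and let $I_y$ be the $y$-neighborhood of $I$. We write $\mathcal F(\zeta)$, $\mathcal T(\zeta)$ and so on for the medium $g-\zeta$. The quantity $\Lambda=\Lambda(g)$ is unchanged by adding constants to $g$.

**Step 1: the mean of $\mathcal T$.** For a unit vector $q\in L^2$, let $f=\chi_0q$ and $v=R(\zeta)f$. The function
$$
G(\zeta)=\omega^2\operatorname{Im}\int v\bar f
$$
is harmonic, and it is nonnegative for $\operatorname{Im}\zeta\ge0$. By (A.1),
$$
\omega^4\operatorname{Im}\zeta\,\|\chi_0v\|^2\lesssim G\le\omega^2\|\chi_0v\|,
$$
so $G\lesssim1/\operatorname{Im}\zeta$. Apply (B.6) to $G(\cdot+iy)$ on boundedly many half-discs of a small fixed radius. This gives $\int_{I_y}G(t+iy)\,dt\lesssim1$.

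Identity (A.1) also gives $G\gtrsim\omega\|Qf\|^2$. Hence, for the media $g-t-iy$,
$$
\int_{I_y}\int_{\mathbb S}\Big|\int q\,\chi_0u_\theta\,dx\Big|^2d\theta\,dt\lesssim\omega^{-d}.\tag{B.7}
$$

Let $\Pi$ project onto the Fourier modes of $(-1,1)^d$ with frequency at most $C\Lambda\omega$. By (3.1),
$$
\|\nabla(\chi_0u_\theta)\|^2\lesssim\omega^2(1+\Lambda^2\|\chi_0u_\theta\|^2).
$$
For large $C$, it follows that $\|\chi_0u_\theta\|^2\le1+2\|\Pi\chi_0u_\theta\|^2$. Summing (B.7) over the $O((\Lambda\omega)^d)$ modes yields
$$
\int_{I_y}\mathcal T(t+iy)\,dt\lesssim\Lambda^d.\tag{B.8}
$$

**Step 2: comparison with real media.** Let $t_0\in I_y$, $\rho=y$ and $\zeta_0=t_0+iy$. On the closed half-disc, $S$ is holomorphic and, by (A.2), contractive. Its mean against $\mathfrak m$ is $S(\zeta_0)$, so
$$
\int\|(S(\zeta)-S(\zeta_0))q\|^2d\mathfrak m=\int\|S(\zeta)q\|^2d\mathfrak m-\|S(\zeta_0)q\|^2\le\|q\|^2-\|S(\zeta_0)q\|^2 .
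$$
Sum over an orthonormal basis of $L^2(\mathbb S)$, and use (A.2) and (B.6). The result is
$$
\frac1y\int_{t_0-y}^{t_0+y}\|\mathcal F(t)-\mathcal F(t_0+iy)\|^2dt\lesssim\omega y\,\mathcal T(t_0+iy).
$$
Integrating over $t_0\in I_y$ and applying (B.8), we get
$$
\frac1y\int_{-y}^y\int_I\|\mathcal F(t)-\mathcal F(t+t'+iy)\|^2dt\,dt'\lesssim\eta\Lambda^d.\tag{B.9}
$$

**Step 3: Gaussian averaging.** Constants belong to $\mathcal H$. Thus $Z=Z^\perp-t$, where the scalar Gaussian $t$ is independent of $Z^\perp$ and has a bounded density. Moreover, $\Lambda(Z)=\Lambda(Z^\perp)$.

Apply (B.9) with $g=Z^\perp$ and take expectations. Some deterministic $t'\in[-y,y]$ then gives the first assertion, with $z=t'+iy$. Multiplying (B.8) by $\Lambda^2$ and taking expectations gives the second. ∎

### B.3. Proof of Lemma 3.4

Implied constants here do not depend on $\delta\le\delta_0$. Let $f$ be supported in $B_r(x_0)$, where $r\ge1/\omega$, and put $\tau=(\omega r)^{-1}+\sqrt\delta$. Define $v$ and $e$ as in Section B.1.

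**Step 1: the far field controls the wave near its source.** Choose a smooth convex $\Phi$ that vanishes on $[0,1]$, has $\Phi''>0$ on $[2,5]$, and has $\Phi'=1$ on $[6,\infty)$. Use $\phi=r\Phi(|x-x_0|/r)$ in (B.2).

The source term vanishes. We have $|\Delta^2\phi|\lesssim r^{-2}w_{r,x_0}$ everywhere, and $\nabla^2\phi\gtrsim r^{-1}\mathrm{Id}$ for $2r\le|x-x_0|\le5r$. By (B.5), the error terms are $O(\tau^2r\|f\|^2)$. Applying (B.3) with a weight supported in this annulus, we find
$$
r^{-1}\int_{3r<|x-x_0|<4r}e^2\lesssim\|Qf\|^2+\tau^2r\|f\|^2.\tag{B.10}
$$

Let $\beta$ equal $1$ on $B_{3r}(x_0)$, be supported in $B=B_{4r}(x_0)$, and satisfy $|\nabla\beta|\lesssim1/r$. Since $n$ is real, every $p\in H^2(B)$ satisfies
$$
\int f\bar p=\int\nabla\beta\cdot(\bar p\nabla v-v\nabla\bar p)-\int\beta v\,\overline{(\Delta+\omega^2n)p}.
$$
Now (B.10) and Lemma 3.2(ii) give
$$
\begin{aligned}
\Big|\int f\bar p\Big|\lesssim{}&\big(r^{-1/2}\|Qf\|+\tau\|f\|\big)\big(\|p\|_B+\omega^{-1}\|\nabla p\|_B\big)\\
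&+\frac r\omega\|f\|\,\|(\Delta+\omega^2n)p\|_B .
\end{aligned}\tag{B.11}
$$

**Step 2: every cell is illuminated.** Let $x_0\in B_{1/2}$ and $r=A_1/\omega$. Let $p$ be a plane wave of wavenumber $\omega\sqrt{n(x_0)}$, and put $f=\mathbf 1_{B_r(x_0)}p$.

On $B$ we have $|n-n(x_0)|\lesssim\delta r$. So the last term of (B.11) is $O(A_1^2\omega^{-1}\|f\|^2)$. Fix $A_1$ large, and take $\delta$ small and $\omega$ large. Then (B.11) gives $\|Qf\|^2\gtrsim r\|f\|^2$.

On the other hand, Cauchy–Schwarz gives
$$
\|Qf\|^2\le\omega^{d-1}\|f\|^2\int_{\mathbb S}\|u_\theta\|^2_{B_r(x_0)}\,d\theta .
$$
The last integral is therefore $\gtrsim\omega^{-d}$. Packing such small balls into a cell, we obtain, for every $r\ge2A_1/\omega$,
$$
\int_{\mathbb S}\int b_j|u_\theta|^2\,dx\,d\theta\gtrsim r^d.\tag{B.12}
$$

**Step 3: summation.** Apply (B.11) on each cell, with $p=u_\theta$ and $f=-\dot nb_ju_\theta$. The last term vanishes, and $-\dot n\asymp1$ on $B_{1/2}$.

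Sum over $j\in I$ and integrate in $\theta$. By (B.12), the left side is $\gtrsim1$. On the right, use Cauchy–Schwarz, disjointness of the balls $B_{4r}(y_j)$, and Lemma 3.2(ii). With (2.1), this gives
$$
1\lesssim\frac1{\omega\sqrt r}\Big(\sum_{j\in I}\|D\mathcal F[b_j]\|^2\Big)^{1/2}+\tau .
$$
Decrease $\delta$ and choose $A$ large enough to absorb $\tau$. ∎

### B.4. Proof of Lemma 3.5

Let $H_t=\sum_jW_j(t)h_j$, with independent Brownian motions $W_j$, and identify $H$ with $H_1$. Let $t_*$ be the first time at which $\|H_t\|_\omega=\delta/2$. Doob's inequality gives $\mathbb P(t_*\le1)\le p/4$. Lemma 3.2(ii) applies to every medium $g_t=g+H_{t\wedge t_*}$.

**Derivative bounds.** Consider the pair $\mathcal U=(\mathcal F,u|_{B_1})$, with values in $\mathcal Y\times L^2(B_1\times\mathbb S)$, and put $T=(Q,\omega\mathbf 1_{B_1}R)$. On sources supported in a ball of radius $r\ge1/\omega$, the norm of $T$ is $O(\sqrt r)$. With $\ddot n=6c^{-4}\chi^2$, differentiation of the equation gives
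$$
D\mathcal U[h]=\omega T(\dot nhu),\qquad 
D^2\mathcal U[h,h]=\omega T\big(\ddot nh^2u+2\omega^2\dot nhR(\dot nhu)\big).
$$
The first formula yields $\sum_j\|D\mathcal U[h_j]\|^2\lesssim V$.

For the second, note that $\sum_jh_j^2\le V/\omega$, because $r_j\ge1/\omega$. For $q_1,q_2\in L^2(B_1)$, Lemma 3.2(ii) also gives
$$
\omega^2\sum_j\big|\langle R(h_jq_1),h_jq_2\rangle\big|\lesssim\omega\sum_jr_j\|h_jq_1\|\|h_jq_2\|\le\frac V\omega\|q_1\|\|q_2\| .
$$
Thus $\|\sum_jD^2\mathcal U[h_j,h_j]\|\lesssim V$. Itô's formula now shows that
$$
\mathbb E\|\mathcal U(g_t)-\mathcal U(g)\|^2\lesssim V+V^2\lesssim V,\qquad 0\le t\le1.\tag{B.13}
$$

**The remainder.** Itô's formula also gives
$$
\mathcal F(g_1)-\mathcal F(g)-D\mathcal F(g)[g_1-g]=\sum_j\int_0^{1\wedge t_*}\big(D\mathcal F(g_t)-D\mathcal F(g)\big)[h_j]\,dW_j+O(V).
$$
Mark quantities of the medium $g_t$ by a superscript $t$. By (2.1), $D\mathcal F[h]=\omega^{(d+1)/2}\int\dot nhu_\theta u_{\theta'}$, and
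$$
\dot n^tu^t_\theta u^t_{\theta'}-\dot nu_\theta u_{\theta'}=(\dot n^tu_\theta^t-\dot nu_\theta)\,u^t_{\theta'}+\dot n\,(u^t_{\theta'}-u_{\theta'})\,u_\theta .
$$
Apply the bound for $Q^t$ to the first term, in the variable $\theta'$. Apply the bound for $Q$ to the second, in the variable $\theta$. This gives
$$
\sum_j\big\|\big(D\mathcal F(g_t)-D\mathcal F(g)\big)[h_j]\big\|^2\lesssim V\big(\|u^t-u\|^2+\|(g_t-g)u\|^2\big),
$$
with the norms on the right taken over $B_1\times\mathbb S$.

We have $\mathbb E(g_t-g)(x)^2\le V/\omega$ at every $x$. Together with (B.13), this bounds the expectation of the right side by $CV^2$. By the Itô isometry, the remainder has second moment $O(V^2)$.

Finally, $g_1=g+H$ on the event $t_*>1$. Markov's inequality, applied to the remainder and to (B.13), completes the proof. ∎
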